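\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\R}{\mathbb{R}}

\title{Uniformly bounded expansions of the Gaussian kernel\\
from one integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several results in learning theory assume that a kernel can be expanded in
uniformly bounded basis functions with decaying weights. Bisiacco and
Pillonetto showed that, for the Gaussian kernel, the weights can be taken in
$\ell_1$ on bounded domains and in every $\ell_p$, $p>1$, on $\R^2$. They also
showed that on $\R^2$ summable weights are impossible for every nonzero radial
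kernel vanishing at infinity. We give a short, self-contained proof of all
three statements. Our basis functions are obtained by mapping the sine basis to
the real line and smoothing it with a Gaussian. They obey a direct bound and a
second bound given by one integration by parts. The second yields the weights
$1/k^2$ on bounded domains, and the product of the two yields the weights $1/k$
on $\R^2$. The impossibility result follows by extracting a convergent
subsequence.
\end{abstract}

\section{Introduction}

A positive semidefinite kernel describes both a reproducing kernel Hilbert
space \citep{Aronszajn50} and a Gaussian prior for regression \citep{RW06}.
Expanding it in a series provides a feature map, through which the resulting
estimators can be studied. Such studies are often easier when the basis
functions are uniformly bounded, as assumed e.g.\ in \citep{MN10}. Mercer
eigenfunctions need not have this property \citep{MNY06}, so it is natural to
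look among all the expansions of a kernel and ask how small the weights can be
when the basis functions lie in a ball of $\mathcal{L}_\infty$.

For the Gaussian kernel, \citet{BP24} answered this question in the scale of
the $\ell_p$ spaces. Theirs is the only proof known to us. Its longest part is
the construction on $\R^2$, which starts from the Taylor expansion of the
kernel. The Taylor features are approximated by Gaussian bumps through
Stirling's formula, sorted into groups with well separated peaks, and mixed
within each group by a recursive orthogonal transformation. The interaction
between the peaks must then be estimated. Bounded domains are handled by a
separate calculation. The impossibility result is obtained by first showing,
through estimates on quadratic forms, that each basis function vanishes at
infinity.

The proof given here needs none of these steps. It uses the principle that a
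convolution square root of a stationary kernel turns any orthonormal basis of
$\mathcal{L}_2(\R)$ into a kernel expansion \citep[Theorem~1.1]{TK24}. In that
paper the principle is applied to the Gaussian kernel with Hermite functions,
and to the Cauchy kernel with Wiener's rational functions. We apply it to the
Gaussian kernel with a close relative of the latter, the sine basis under the
cotangent map. Such mapped bases are classical in spectral methods
\citep{Boyd87,NH11}. Our contribution is the observation that this choice leads
to two elementary bounds whose product does not depend on the input. One family
of functions then settles both existence statements, while the impossibility
result reduces to the standard diagonal argument for the compactness of the
Hilbert cube. Section~\ref{sec:main} states the result and
Section~\ref{sec:proof} proves it.

\section{The main result}\label{sec:main}

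We keep the setting of \citep{BP24}. A kernel $K(x,y)$ has two real arguments
and is considered on a set $X\subseteq\R^2$. Basis functions are real valued
and are defined on an interval $I$ with $X\subseteq I\times I$. We take $I=\R$
if $X=\R^2$, and $I=[-R,R]$ for some $R>0$ if $X$ is bounded. The Gaussian
kernel of width $\eta>0$ is $\exp(-|x-y|^2/\eta)$. Vector inputs are covered in
Remark~\ref{rem:dim}.

\begin{definition}
A \emph{$(p,\infty)$-expansion} of $K$ is a representation
\begin{equation}\label{eq:def}
K(x,y)=\sum_{k=1}^{\infty}\lambda_k\psi_k(x)\psi_k(y),\qquad \lambda_k\ge0,
\end{equation}
valid at every point of $X$, in which $(\lambda_k)\in\ell_p$, the $\psi_k$ are
linearly independent, and $|\psi_k|\le M$ on $I$ for a finite constant $M$ that
does not depend on $k$.
\end{definition}

The following is the theorem of \citet{BP24}, with explicit weights.

\begin{proposition}\label{prop:main}\leavevmode
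\begin{enumerate}
\item[(i)] If $X$ is bounded, the Gaussian kernel has a
$(1,\infty)$-expansion, with $\lambda_k=1/k^2$.
\item[(ii)] If $X=\R^2$, no nonzero kernel $K(x,y)=F(|x-y|)$ such that
$F(r)\to0$ as $r\to\infty$ has a $(1,\infty)$-expansion.
\item[(iii)] If $X=\R^2$, the Gaussian kernel has an expansion with
$\lambda_k=1/k$ which is a $(p,\infty)$-expansion for all $p>1$ at once.
\end{enumerate}
\end{proposition}

Suppose that \eqref{eq:def} is a Mercer expansion on $\R^2$ of a kernel as in
(ii), so that the $\psi_k$ are orthonormal with respect to a measure $\mu$ on
$\R$. Setting $y=x$ and integrating gives $\sum_k\lambda_k=F(0)\mu(\R)$. We
thus also recover the corollary drawn in \citep{BP24}.

\begin{corollary}
For a kernel as in (ii), the eigenfunctions in a Mercer expansion on $\R^2$
with respect to a finite measure cannot be uniformly bounded.
\end{corollary}

\section{Proof of the main result}\label{sec:proof}

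We begin with the expansion behind (i) and (iii). Rescaling the inputs, we may
assume $\eta=1$. Integrals are over $\R$. Let $g(s)=(4/\pi)^{1/4}e^{-2s^2}$.
Completing the square gives
\begin{equation}\label{eq:root}
\int g(t-x)\,g(t-y)\,dt
=\frac{2}{\sqrt\pi}\,e^{-(x-y)^2}\int e^{-(2t-x-y)^2}dt
=e^{-(x-y)^2}.
\end{equation}
Next, put
\[
w(t)=\sqrt{1+t^2},\qquad \theta(t)=\frac\pi2+\arctan t .
\]
The map $\theta$ is a bijection from $\R$ onto $(0,\pi)$ with $\theta'=1/w^2$.
By a change of variable, $f\mapsto(f\circ\theta)/w$ is therefore an isometry
from $\mathcal{L}_2(0,\pi)$ onto $\mathcal{L}_2(\R)$. It carries the sine basis
to the orthonormal basis
\[
u_k(t)=\sqrt{\frac2\pi}\;\frac{\sin k\theta(t)}{w(t)},\qquad k=1,2,\dots
\]
Define
\begin{equation}\label{eq:phi}
\phi_k(x)=\int g(t-x)\,u_k(t)\,dt .
\end{equation}
These are the coefficients of $g(\cdot-x)$ in the basis $(u_k)$, so Parseval's
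identity turns \eqref{eq:root} into the absolutely convergent expansion
\begin{equation}\label{eq:exp}
e^{-(x-y)^2}=\sum_{k=1}^\infty\phi_k(x)\phi_k(y),\qquad x,y\in\R .
\end{equation}

The $\phi_k$ are linearly independent on any set with an accumulation point,
and in particular on $I$. Indeed, let a finite sum $\sum a_k\phi_k$ vanish on
such a set, and put $u=\sum a_ku_k$. By \eqref{eq:phi}, the function
\[
G(z)=\int e^{4zt}\,e^{-2t^2}u(t)\,dt
\]
vanishes on the same set. Since $u$ is bounded, $G$ is entire, and hence
identically zero. Taking $z$ imaginary shows that the Fourier transform of
$e^{-2t^2}u(t)$ is zero. Thus $u=0$ and all the $a_k$ vanish.

It remains to estimate $\phi_k$. Near $x$, the function $u_k$ has amplitude of
order $1/w(x)$ and frequency $k/w(x)^2$. Each of these facts gives one bound.

\begin{lemma}\label{lem:bounds}
Let $A=\int(1+|s|)\,\bigl(g(s)+|g'(s)|\bigr)\,ds<\infty$. For all $k\ge1$ and
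$x\in\R$,
\begin{equation}\label{eq:bounds}
|\phi_k(x)|\le\frac{A}{w(x)}
\qquad\text{and}\qquad
|\phi_k(x)|\le\frac{A\,w(x)}{k}.
\end{equation}
\end{lemma}

\begin{proof}
Since $|w'|\le1\le w$, we have the following form of Peetre's inequality:
\begin{equation}\label{eq:peetre}
w(t)\le w(x)+|t-x|\le(1+|t-x|)\,w(x).
\end{equation}
Exchanging $t$ and $x$ gives $|u_k(t)|\le1/w(t)\le(1+|t-x|)/w(x)$. Inserting
this in \eqref{eq:phi} proves the first bound.

For the second, note that $u_k=-\sqrt{2/\pi}\,(w/k)\,(\cos k\theta)'$ and
integrate by parts in \eqref{eq:phi}. There are no boundary terms, because
$g(t-x)w(t)\to0$ as $|t|\to\infty$. We obtain
\[
\phi_k(x)=\frac1k\sqrt{\frac2\pi}\int
\bigl[g'(t-x)\,w(t)+g(t-x)\,w'(t)\bigr]\cos k\theta(t)\,dt .
\]
Using $|w'|\le w$ and then \eqref{eq:peetre},
\[
|\phi_k(x)|\le\frac1k\int\bigl(|g'(t-x)|+g(t-x)\bigr)\,w(t)\,dt
\le\frac{A\,w(x)}{k}. \qedhere
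\]
\end{proof}

\subsection{The case of bounded $X$: weights $1/k^2$}

Take $\lambda_k=1/k^2$ and $\psi_k=k\phi_k$. These functions are linearly
independent, and \eqref{eq:def} holds by \eqref{eq:exp}. The second bound in
\eqref{eq:bounds} gives $|\psi_k|\le A\,w(R)$ on $[-R,R]$. This proves (i).

\subsection{The case $X=\R^2$: no summable weights for radial kernels vanishing
at infinity}\label{sec:neg}

Suppose that $K(x,y)=F(|x-y|)$, with $F(r)\to0$ as $r\to\infty$, has a
$(1,\infty)$-expansion. Choose points $x_n$ with $|x_{n+1}|\ge|x_n|+n$, a
property inherited by every subsequence.\footnote{If $|\psi_k|\le M$ is only
assumed almost everywhere, choose the $x_n$ outside the union of the countably
many exceptional null sets.}
Since $|\psi_k(x_n)|\le M$, a diagonal argument lets us pass to a subsequence
along which $\psi_k(x_n)$ converges, for every $k$, to a limit $c_k$. The terms
of both series below are dominated by the summable sequence $M^2\lambda_k$.
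Hence, as $n\to\infty$,
\begin{align*}
F(0)&=\sum_k\lambda_k\psi_k(x_n)^2
\;\longrightarrow\;\sum_k\lambda_kc_k^2,\\
F(|x_{n+1}-x_n|)&=\sum_k\lambda_k\psi_k(x_{n+1})\psi_k(x_n)
\;\longrightarrow\;\sum_k\lambda_kc_k^2 .
\end{align*}
The second limit is zero because $|x_{n+1}-x_n|\ge n$. So $F(0)=0$, that is,
$\sum_k\lambda_k\psi_k(x)^2=0$ for every $x$. Then every term of
\eqref{eq:def} vanishes and $K=0$. This proves (ii).

\subsection{The Gaussian kernel on $\R^2$: weights $1/k$}

Multiplying the two bounds in \eqref{eq:bounds} eliminates $w(x)$:
\[
\phi_k(x)^2\le\frac{A}{w(x)}\cdot\frac{A\,w(x)}{k}=\frac{A^2}{k},
\qquad x\in\R .
\]
Take $\lambda_k=1/k$ and $\psi_k=\sqrt k\,\phi_k$. These functions are linearly
independent and bounded by $A$ on $\R$, and \eqref{eq:def} holds by
\eqref{eq:exp}. Since $(1/k)\in\ell_p$ for all $p>1$, this proves (iii) and
completes the proof of Proposition~\ref{prop:main}. \qed

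\subsection{Further properties of the construction}

The order $1/k$ agrees with that of the weights in \citep{BP24}. We close with
two extensions which require no new idea.

\begin{remark}[Vector inputs]\label{rem:dim}
The three assertions on the existence of $(p,\infty)$-expansions also hold for
$x,y\in\R^d$, with basis functions defined on $I^d$. Section~\ref{sec:neg}
applies word for word. The Gaussian kernel is a product of $d$ scalar ones, so
we may multiply $d$ copies of the absolutely convergent expansion in (i) or
(iii). The basis functions $\psi_{k_1}(x_1)\cdots\psi_{k_d}(x_d)$ are bounded
by $M^d$, and they are linearly independent as tensor products of independent
functions. Their weights satisfy
\[
\sum_{k_1,\dots,k_d}(\lambda_{k_1}\cdots\lambda_{k_d})^p
=\Bigl(\sum_k\lambda_k^p\Bigr)^d ,
\]
so they belong to the same $\ell_p$ spaces as in the scalar case.
\end{remark}

\begin{remark}[The Laplace kernel]
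Statement (iii) also holds for $e^{-|x-y|}$, $x,y\in\R$. Take
$g(s)=\sqrt2\,e^{-s}$ for $s\ge0$ and $g(s)=0$ for $s<0$, so that
$\int g(t-x)g(t-y)\,dt=e^{-|x-y|}$. In Lemma~\ref{lem:bounds} the integration
by parts is now over $[x,\infty)$. It produces one boundary term, of modulus at
most $\sqrt2\,w(x)/k$, so \eqref{eq:bounds} holds with $A+\sqrt2$ in place of
$A$. Linear independence on $\R$ follows from $\phi_k-\phi_k'=\sqrt2\,u_k$.
\end{remark}

\begin{thebibliography}{9}

\bibitem[Aronszajn(1950)]{Aronszajn50}
N.~Aronszajn.
Theory of reproducing kernels.
\emph{Transactions of the American Mathematical Society}, 68:337--404, 1950.

\bibitem[Bisiacco and Pillonetto(2024)]{BP24}
M.~Bisiacco and G.~Pillonetto.
Gaussian kernel expansion with basis functions uniformly bounded in
$\mathcal{L}_\infty$.
arXiv:2410.01394, 2024.

\bibitem[Boyd(1987)]{Boyd87}
J.~P. Boyd.
Spectral methods using rational basis functions on an infinite interval.
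\emph{Journal of Computational Physics}, 69:112--142, 1987.

\bibitem[Mendelson and Neeman(2010)]{MN10}
S.~Mendelson and J.~Neeman.
Regularization in kernel learning.
\emph{The Annals of Statistics}, 38:526--565, 2010.

\bibitem[Minh et~al.(2006)]{MNY06}
H.~Q. Minh, P.~Niyogi, and Y.~Yao.
Mercer's theorem, feature maps, and smoothing.
In \emph{Conference on Learning Theory}, pages 154--168, 2006.

\bibitem[Narayan and Hesthaven(2011)]{NH11}
A.~C. Narayan and J.~S. Hesthaven.
A generalization of the Wiener rational basis functions on infinite intervals:
Part I -- derivation and properties.
\emph{Mathematics of Computation}, 80:1557--1583, 2011.

\bibitem[Rasmussen and Williams(2006)]{RW06}
C.~E. Rasmussen and C.~K.~I. Williams.
\emph{Gaussian Processes for Machine Learning}.
MIT Press, 2006.

\bibitem[Tronarp and Karvonen(2024)]{TK24}
F.~Tronarp and T.~Karvonen.
Orthonormal expansions for translation-invariant kernels.
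\emph{Journal of Approximation Theory}, 2024. arXiv:2206.08648.

\end{thebibliography}

\end{document}
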